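\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{esint}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\ZZ{\mathbb{Z}}
\def\mL{\mathcal{L}^2}
\def\mC{\mathcal{C}}
\def\mH{\mathcal{H}}
\def\ii{\mathrm{i}}
\def\ts{\widetilde{\sigma}_k}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Domain-Dependent Saturation for Approximation by Shallow ReLU$^k$ Networks on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the saturation order $\alpha_d=\frac{d+2k+1}{2d}$ of shallow ReLU$^k$ networks on $\SS^d$ survives when two polar caps of radius $\rho$ are removed from the domain and the inner parameters are unrestricted. First, we determine the order of best $\mL$ approximation for every nonzero spherical polynomial of the required parity. If $d$ is odd, the order remains $\alpha_d$, however large the caps are. If $d$ is even, it equals $(1-\frac{2\rho}{\pi})\alpha_d+\frac{2\rho}{\pi}\alpha_{d-1}$, and thus varies continuously with the domain. The same alternative holds on the tubes around all great subspheres, and we find the exact coefficient growth exponent that an improved order requires.

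Second, we prove an inverse theorem beyond the saturation order. Any power improvement over $n^{-\alpha_d}$ forces the harmonic components of a smooth target to be analytic in the latitude. For analytic zonal targets in even dimensions, the order is an explicit affine function of the angle of the largest complex lens in which the target is holomorphic.
\end{abstract}

\section{Introduction}

The density of shallow neural networks has been known since \cite{cybenko,hornik}, and much of the later theory concerns the speed of convergence. For the activation $\sigma_k(t)=(\max\{t,0\})^k$, $k\in\NN$, homogeneity allows both the inputs and the inner parameters to be placed on the unit sphere $\SS^d\subset\RR^{d+1}$. The networks of width $n$ then form the class
\begin{equation}
    \Sigma_n^k:=\Big\{\sum_{i=1}^na_i\sigma_k(\theta_i\cdot\circ):~\theta_i\in\SS^d,~a_i\in\RR\Big\}.
\end{equation}
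Networks with biases on a Euclidean ball correspond, by central projection, to restrictions of $\Sigma_n^k$ to a cap. Up to a polynomial of degree $k$, each network satisfies $f(-\eta)=(-1)^{k+1}f(\eta)$. We call functions with this parity \emph{admissible}.

The exponent that governs these networks is $\alpha_d$, where
\begin{equation}
    \alpha_j:=\frac{j+2k+1}{2j},\qquad j\in\NN.
\end{equation}
It is the optimal order on variation spaces \cite{bach,siegelxu_sharp}, and for $k=1$ it already appears in the approximation of the ball by zonotopes \cite{blm}. Liu, Mao and Xu \cite{lmx} showed that smooth admissible targets are approximated at the rate $n^{-\alpha_d}$ even when the $\theta_i$ are fixed and quasi-uniform. Mao and Xu \cite{maoxu} then proved, for a fixed smooth target, the asymptotic lower bound
\begin{equation}\label{eqn_maoxu}
    \inf_{a\in\RR^n}\Big\|f-\sum_{i=1}^na_i\sigma_k(\theta_i\cdot\circ)\Big\|_{\mL(\SS^d)}\gtrsim n^{-\frac12}\underline h^{k+\frac12}\|f\|_{\mL(\SS^d)},
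\end{equation}
where $\underline h$ is the antipodal separation of the parameters. Hence antipodally quasi-uniform spaces saturate at the order $\alpha_d$. A version of \eqref{eqn_maoxu} for bounded Euclidean domains is given in \cite{lmx_domain}. Inverse theorems for orders below $\alpha_d$ are given in \cite{lmsx,lmx_domain}.

These lower bounds depend on the separation of the parameters. Without that restriction, very smooth functions on a bounded Euclidean domain are approximated at the order $\alpha_1=k+1$, as Siegel and Xu showed \cite{siegelxu_high}. Their construction works on a cap but not on the whole sphere. This suggests a question about the domain: how much of the sphere can be removed before the order $\alpha_d$ ceases to be a barrier, and which order takes its place?

In this paper, we answer this question for the tubes around great subspheres. Let $1\leq p\leq d$ and $q=d+1-p$, and write $\eta=(u,v)\in\RR^p\times\RR^q$. For $0<\rho<\frac\pi2$, set
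\begin{equation}\label{eqn_tube}
    K_{p,\rho}:=\big\{(u,v)\in\SS^d:~|v|\leq\delta|u|\big\},\qquad\delta:=\cot\rho.
\end{equation}
This set is obtained by deleting the $\rho$-neighborhood of $\{u=0\}$. For $p=1$ it is a pair of caps, which is the Euclidean case. For $p=d$ it is the zone $Z_\rho:=K_{d,\rho}$, the sphere without two polar caps of radius $\rho$. We study the error
\begin{equation}
    E_n(f,K):=\inf_{f_n\in\Sigma_n^k}\|f-f_n\|_{\mL(K)},
\end{equation}
in which neither the parameters nor the coefficients are restricted.

Our first result, Theorem~\ref{thm_main}, states that every nonzero admissible spherical polynomial $f$ satisfies the following.
\begin{enumerate}
    \item If $p$ is odd, then $E_n(f,K_{p,\rho})\simeq n^{-\alpha_p}$ for every $\rho$.
    \item If $p$ is even, then
    \begin{equation}\label{eqn_intro_main}
        E_n(f,K_{p,\rho})=n^{-\left(1-\frac{2\rho}{\pi}\right)\alpha_p-\frac{2\rho}{\pi}\alpha_{p-1}+o(1)}.
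    \end{equation}
\end{enumerate}
For example, ReLU networks approximate the constant function on $Z_\rho\subset\SS^2$ at the order $\frac54+\frac{3\rho}{2\pi}$, whereas on $Z_\rho\subset\SS^3$ the order is $1$ for every $\rho$. We also determine the order under the constraint $\sum_i|a_i|\leq n^b$, for every $b>0$.

Our second result explains the angle in \eqref{eqn_intro_main}. In Bernstein's theorem, the geometric rate of polynomial approximation on an interval measures the largest ellipse in which the target is holomorphic \cite{devorelorentz}. Theorem~\ref{thm_inverse} is an analogue with an algebraic rate. If $d$ is even and $f\neq0$ is admissible, zonal and real analytic, its approximation order on $Z_\rho$ is
\begin{equation}
    \alpha_d+\frac{\gamma(f)}{\pi}(\alpha_{d-1}-\alpha_d),
\end{equation}
where $\gamma(f)$ is the half-angle of the largest lens with vertices $\pm\delta$ in which the profile of $f$ is holomorphic. The profile of a polynomial has branch points at $\pm\ii$, which gives $\gamma(f)=2\rho$.

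The proof on a zone distinguishes two kinds of neurons. Those whose singular hypersphere lies inside the zone can be discretized only at the order $\alpha_d$. The others can be placed on lower-dimensional spheres and discretized at the order $\alpha_{d-1}$. For odd $d$, the inverse of the ReLU$^k$ transform obeys a Huygens principle, and neurons of the first kind cannot be avoided. For even $d$, they can be traded for neurons of the second kind by analytic continuation, at the price of large coefficients. The exponent in \eqref{eqn_intro_main} balances these two effects, and the main work is to show that no network does better.

Several ingredients are classical. The inversion formula is that of the generalized cosine transforms \cite{rubin}. Its dependence on the parity of the dimension also underlies the interior problem of tomography \cite{natterer} and the local characterization of zonoids \cite{nrz}. Bump functions avoiding the nodes come from quadrature theory \cite{bakhvalov}, the conformal map of a lens onto a strip is standard in sinc approximation \cite{stenger}, and Lemma~\ref{lem_jackson} adapts the Fourier construction of \cite{siegelxu_high}. We are not aware of an earlier result in which the approximation order of a fixed smooth target by these networks varies continuously with the domain, or is determined by complex singularities.

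We write $A\lesssim B$ if $A\leq CB$, and $A\simeq B$ if also $B\lesssim A$. The constant $C$ does not depend on $n$, on the network, on the variables $\lambda,\xi,R$ below, or on a function whose norm is a factor of $B$. It may depend on all other fixed data, including $\epsilon$. The letter $M$ denotes a sufficiently large integer with the same dependence, and smooth means $\mC^\infty$.

\section{Neurons on subspheres and localized coefficient bounds}

In this section, we prove two complementary estimates, each containing a free frequency $\lambda$. Lemma~\ref{lem_direct} constructs networks by splitting the target at frequency $\lambda$ in a conformal coordinate. Lemma~\ref{lem_test} bounds the Fourier transform of the target in such a coordinate by the error of an arbitrary network. In Section~\ref{sec_main}, both are used with $\lambda$ proportional to $\log n$.

\subsection{Spherical harmonics and the inversion formula}

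Spheres carry their normalized measures, and $\langle f,g\rangle:=\fint fg$. Functions on a sphere are extended to be positively homogeneous of degree $k$. If $B:\RR^{d+1}\to\RR^{j+1}$ is linear, then $g\mapsto g\circ B$ maps networks to networks of the same width and multiplies $\|a\|_1=\sum_i|a_i|$ by at most $\|B\|^k$. Integration over the unit ball shows that, uniformly on compact sets of surjective maps $B$,
\begin{equation}\label{eqn_pullback}
    \|g\circ B\|_{\mL(\SS^d)}\lesssim\|g\|_{\mL(\SS^j)}.
\end{equation}

The admissible part of $\sigma_k$ is $\ts(t):=\frac12t^k\sgn t$. If $K=-K$, taking admissible parts is an orthogonal projection in $\mL(K)$. In lower bounds for admissible targets, it therefore suffices to consider \emph{admissible networks}
\begin{equation}\label{eqn_adm_net}
    f_n=\sum_{i=1}^na_i\ts(\theta_i\cdot\circ).
\end{equation}
Define
\[
Tg(\eta):=\fint_{\SS^d}\ts(\theta\cdot\eta)g(\theta)\,d\theta,\qquad s:=\frac{d+2k+1}{2},\qquad(x)_m:=x(x+1)\cdots(x+m-1).
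\]
The next lemma is classical (see \cite{rubin}), and we recall the computation.

\begin{lemma}\label{lem_inversion}
The operator $T$ is a bijection of the smooth admissible functions. Its inverse preserves real analyticity and satisfies
\begin{equation}\label{eqn_inversion}
    \|T^{-1}h\|_{\mL(\SS^d)}\simeq\|h\|_{\mH^s(\SS^d)},\qquad T^{-1}h(\eta)=\fint_{\SS^d}\kappa(\theta\cdot\eta)h(\theta)\,d\theta,
\end{equation}
where $\kappa$ is a distribution on $\RR$ of parity $(-1)^{k+1}$, homogeneous of degree $-d-k-1$ and smooth away from $0$. If $d$ is odd, then $\kappa$ is supported at $0$.
\end{lemma}

\begin{proof}
Let $\iota\in\{0,1\}$ with $\iota\equiv k+1\pmod2$. The distributions $\kappa_z(t)=|t|^z(\sgn t)^\iota/\Gamma(\frac{z+1+\iota}{2})$ form an entire family in $z$. By the Funk--Hecke formula and analytic continuation, the kernel $\kappa_z(\theta\cdot\eta)$ acts on spherical harmonics of degree $m\equiv\iota\pmod2$ as multiplication by
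\[
\mu_m(z)=c_d\,(-1)^{\frac{m-\iota}{2}}\frac{\big(\frac{\iota-z}{2}\big)_{(m-\iota)/2}}{\Gamma\big(\frac{m+z+d+1}{2}\big)},\qquad c_d>0.
\]
The function $\ts$ is a nonzero multiple of $\kappa_k$. Since $\frac{\iota-k}{2}\notin\ZZ$, we have $|\mu_m(k)|\simeq(1+m)^{-s}$. This gives bijectivity and the norm equivalence. It also gives the claim on analyticity, which is equivalent to exponential decay of the harmonic components. Moreover,
\[
\mu_m(k)\mu_m(-d-k-1)=\frac{c_d^2}{\Gamma\big(\frac{\iota-k}{2}\big)\Gamma\big(\frac{\iota+k+d+1}{2}\big)}
\]
is nonzero and independent of $m$, so we can take for $\kappa$ a multiple of $\kappa_{-d-k-1}$. If $d$ is odd, then $\Gamma$ has a pole at $\frac{\iota-d-k}{2}$, and this distribution vanishes away from $0$.
\end{proof}

In particular, for a network \eqref{eqn_adm_net} and a smooth admissible $h$,
\begin{equation}\label{eqn_duality}
    \sum_{i=1}^na_ih(\theta_i)=\langle f_n,T^{-1}h\rangle.
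\end{equation}

We also use a standard construction \cite{bakhvalov}. Fix a ball in a $j$-dimensional sphere or torus. It contains $2n$ disjoint balls of radius $\simeq n^{-1/j}$, and any $n$ given points miss at least $n$ of them. Summing bumps on these balls gives a smooth function $\chi\geq0$, supported in the fixed ball and vanishing at the given points, with
\begin{equation}\label{eqn_bump}
    \fint\chi=1,\qquad\|\chi\|_{\mH^r}\lesssim n^{\frac rj}\quad\text{for each fixed }r\geq0.
\end{equation}

\begin{lemma}\label{lem_bump}
Let $f$ be smooth and admissible, and let $T^{-1}f(\theta_0)\neq0$. Suppose either that $K=\SS^d$, or that $d$ is odd and $K=-K$ is a compact neighborhood of $\theta_0^\perp\cap\SS^d$. Then $E_n(f,K)\gtrsim n^{-\alpha_d}$.
\end{lemma}

\begin{proof}
Take $\chi$ as in \eqref{eqn_bump}, supported in a small fixed cap around $\theta_0$ and vanishing at the $2n$ points $\pm\theta_i$. Let $h$ be its admissible part. In both cases $T^{-1}h$ is supported in $K$, by Lemma~\ref{lem_inversion}. Hence \eqref{eqn_duality} gives
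\[
1\lesssim|\langle T^{-1}f,h\rangle|=|\langle f-f_n,T^{-1}h\rangle|\lesssim n^{\frac sd}\|f-f_n\|_{\mL(K)}.\qedhere
\]
\end{proof}

\subsection{Approximation by neurons on great subspheres}

All our constructions start from the direct theorem on a full sphere.

\begin{theorem}[Theorem~4.1, \cite{lmx}]\label{thm_lmx}
There are parameters $\theta_1,\dots,\theta_n\in\SS^d$ such that, for every smooth admissible $f$, some network $f_n$ with these parameters satisfies
\[
\|f-f_n\|_{\mL(\SS^d)}\lesssim n^{-\alpha_d}\|f\|_{\mC^M(\SS^d)},\qquad\|a\|_1\lesssim\|f\|_{\mC^M(\SS^d)}.
\]
\end{theorem}

For $d\geq2$ this is a weak form of the cited theorem, which has $\sqrt n\|a\|_2$ in place of $\|a\|_1$ and $\mH^s$ in place of $\mC^M$; see also \cite[Theorem~3.1]{lmsx}. For $d=1$, apply the trapezoidal rule to $f(\eta)=\fint\sigma_k(\theta\cdot\eta)T^{-1}f(\theta)\,d\theta$. The $k$th derivative of the integrand has bounded variation, so the error is $\mathcal O(n^{-k-1})$.

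\begin{lemma}\label{lem_jackson}
Let $0<\rho'<\rho$, and let $f$ be admissible and smooth on $K'=K_{p,\rho'}$. Then some $f_n\in\Sigma_n^k$ satisfies
\[
\|f-f_n\|_{\mL(K_{p,\rho})}\lesssim n^{-\alpha_p}\|f\|_{\mC^M(K')},\qquad\|a\|_1\lesssim\|f\|_{\mC^M(K')}.
\]
\end{lemma}

\begin{proof}
Let $\delta'=\cot\rho'$, and let $\chi\in\mC_c^\infty(-\delta',\delta')$ be even and equal to $1$ on $[-\delta,\delta]$. For $\omega\in\SS^{p-1}$ and $v\in[-\delta',\delta']^q$, expand
\[
\chi(|v|)f(\omega,v)=\sum_{\ell\in\ZZ^q}c_\ell(\omega)e^{\ii\pi\ell\cdot v/\delta'},\qquad\text{and set}\qquad g_\ell(\omega,w):=\chi(w)\operatorname{Re}\big(c_\ell(\omega)e^{\ii\pi|\ell|w/\delta'}\big),\quad w\in\RR.
\]
By homogeneous extension, $g_\ell$ is a smooth admissible function on $\SS^p$. Any fixed number of its derivatives are $\lesssim(1+|\ell|)^{-N}\|f\|_{\mC^M(K')}$, where $N$ can be made arbitrarily large by increasing $M$. On $K_{p,\rho}$ we have
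\[
f(u,v)=\sum_{\ell\in\ZZ^q}g_\ell(u,e_\ell\cdot v),
\]
where $e_\ell=\ell/|\ell|$ and $e_0$ is any unit vector. Apply Theorem~\ref{thm_lmx} on $\SS^p$ to $g_\ell$ with $n_\ell=\lfloor cn(1+|\ell|)^{-q-1}\rfloor$ neurons, using the zero network if $n_\ell=0$. For small $c$ the total width is at most $n$. Since $(1+n_\ell)^{-\alpha_p}\lesssim n^{-\alpha_p}(1+|\ell|)^{(q+1)\alpha_p}$, both bounds follow from \eqref{eqn_pullback} by summation.
\end{proof}

A function of $u+Av$, with $A\in\RR^{p\times q}$, needs only neurons on a sphere of dimension $p-1$. The next lemma produces superpositions of such functions, and it is here that $p$ must be even. We write $\|A\|$ for the operator norm.

\begin{lemma}\label{lem_rep}
Let $p$ be even and let $\nu\in\NN$ be odd. There are $L\in\NN$ and a real distribution $\mathcal D$ on $\RR^{p\times q}$ such that $|\mathcal D\psi|\lesssim\|\psi\|_{\mC^L(\{\|A\|\leq1\})}$ and
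\begin{equation}\label{eqn_rep}
    \mathcal D\big[A\mapsto|u+Av|^\nu\big]=\frac{|u|^\nu}{1-|v|^2/|u|^2},\qquad|v|<|u|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\overline\psi(r)$ be the mean of $\psi(r\omega e^\top)$ over $\omega\in\SS^{p-1}$ and $e\in\SS^{q-1}$. The Taylor expansion of spherical means in powers of the Laplacian (Pizzetti's formula) gives
\[
\fint_{\SS^{p-1}}|u+t\omega|^\nu\,d\omega=|u|^\nu\sum_{m=0}^\infty\frac{(-\frac\nu2)_m(1-\frac{\nu+p}{2})_m}{m!\,(\frac p2)_m}\Big(\frac{t}{|u|}\Big)^{2m},\qquad|t|<|u|.
\]
The mean of $(e\cdot v)^{2m}$ is $|v|^{2m}(\frac12)_m/(\frac q2)_m$. Thus, for $\psi(A)=|u+Av|^\nu$,
\[
\overline\psi(r)=|u|^\nu\sum_{m=0}^\infty c_m\Big(\frac{r|v|}{|u|}\Big)^{2m},\qquad\frac1{c_m}=\frac{(1)_m}{(-\frac\nu2)_m}\cdot\frac{(\frac p2)_m}{(1-\frac{\nu+p}{2})_m}\cdot\frac{(\frac q2)_m}{(\frac12)_m}.
\]
As $\nu$ is odd and $p$ is even, each of the three factors has the form $(x)_m/(y)_m$ with $x>0$ and $y\notin\ZZ$. For $N\in\NN$ with $y+N>x$,
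\[
\frac{(x)_m}{(y)_m}=\frac{(y+m)_N}{(y)_N}\cdot\frac{(x)_m}{(y+N)_m}.
\]
This is a polynomial in $m$ times the $m$th moment of a Beta distribution. Taking the square root of a product of three independent Beta variables, we obtain a probability measure $\mu$ on $[0,1]$ and a polynomial $Q$ with $1/c_m=Q(2m)\int r^{2m}\,d\mu(r)$. Define
\[
\mathcal D\psi:=\int_0^1Q(r\partial_r)\overline\psi(r)\,d\mu(r).
\]
The power series in $r$ has radius of convergence greater than $1$, so termwise evaluation gives \eqref{eqn_rep}.
\end{proof}

For $\delta>0$ and $0<\gamma\leq\pi$, define the lens
\begin{equation}
    \Lambda(\delta,\gamma):=\big\{\delta\tanh(z/2):~|\im z|<\gamma\big\}.
\end{equation}
The map $z\mapsto\delta\tanh(z/2)$ is conformal from the strip onto the lens. For $\gamma<\pi$, the lens is bounded by the two circular arcs that join $-\delta$ to $\delta$ through $\pm\ii\delta\tan(\gamma/2)$. For $\gamma=\pi$, it is the plane slit along $(-\infty,-\delta]$ and $[\delta,\infty)$.

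\begin{lemma}\label{lem_direct}
Let $p$ be even, $\delta_1>\delta=\cot\rho$, and $0<\epsilon<\gamma<\pi$. Let $F$ be even, bounded and holomorphic on $\Lambda(\delta_1,\gamma)$, and real on $(-\delta_1,\delta_1)$. Let $P$ be a real homogeneous polynomial such that $\nu:=k+\deg P$ is odd, and set
\begin{equation}\label{eqn_form}
    f=P(\partial)\big[|u|^\nu F(|v|/|u|)\big].
\end{equation}
Then, for all $n\in\NN$ and $\lambda\geq0$, some $f_n\in\Sigma_n^k$ satisfies
\begin{equation}\label{eqn_direct}
    \|f-f_n\|_{\mL(K_{p,\rho})}\lesssim e^{(\pi-\gamma)\lambda}n^{-\alpha_{p-1}+\epsilon}+e^{-(\gamma-\epsilon)\lambda}n^{-\alpha_p},\qquad\|a\|_1\lesssim e^{(\pi-\gamma)\lambda}n^\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $n$ is large. The function $G(z)=F(\delta_1\tanh(z/2))/\cosh(z/2)$ is holomorphic and $\mathcal O(e^{-|z|/2})$ for $|\im z|<\gamma$. Its Fourier transform is therefore real and even, with $|\widehat G(\xi)|\lesssim e^{-\gamma|\xi|}$. For $\tau=\delta_1\tanh(z/2)$, set
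\[
F_1(\tau):=\frac{\cosh(z/2)}{2\pi}\int_{-\lambda}^\lambda\widehat G(\xi)e^{\ii\xi z}\,d\xi,\qquad F_2:=F-F_1.
\]
Both functions are even. Let $f=f^{(1)}+f^{(2)}$ be the corresponding splitting of \eqref{eqn_form} into admissible functions. We spend half of the neurons on each part.

On compact subsets of $\Lambda(\delta_1,\epsilon)$ we have $|F_2|\lesssim e^{-(\gamma-\epsilon)\lambda}$. Since $F_2$ is a holomorphic function of $\tau^2$, Cauchy's estimates give the same bound for $\|f^{(2)}\|_{\mC^M}$ on a tube slightly larger than $K_{p,\rho}$. Lemma~\ref{lem_jackson} then gives the second term of the error bound, with $\|a\|_1\lesssim1$.

The function $F_1$ is holomorphic on the slit plane $\Lambda(\delta_1,\pi)$. Since $\cosh^2(z/2)=(1-\tau^2/\delta_1^2)^{-1}$, it satisfies there
\[
|F_1(\tau)|\lesssim e^{(\pi-\gamma)\lambda}|\tau^2-\delta_1^2|^{-\frac12}.
\]
Deform the contour in Cauchy's formula onto the slits, use the reciprocal of the integration variable as the new variable $t$, and take even parts. This gives a real measure $\varrho$ with
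\[
F_1(\tau)=\int_{|t|\leq1/\delta_1}\frac{d\varrho(t)}{1-t^2\tau^2},\qquad\|\varrho\|_{\mathrm{TV}}\lesssim e^{(\pi-\gamma)\lambda}\int_{\delta_1}^\infty\frac{dx}{x\sqrt{x^2-\delta_1^2}}\lesssim e^{(\pi-\gamma)\lambda}.
\]
Let $\mathcal A=\{\|A\|\leq1/\delta_1\}$ and $\mathcal D_\lambda\psi:=\int\mathcal D[\psi(t\,\circ)]\,d\varrho(t)$. By the chain rule, $P(\partial)|u+Av|^\nu=g_A(u+Av)$, where $g_A$ is a smooth admissible function on $\SS^{p-1}$ that depends polynomially on $A$. Lemma~\ref{lem_rep}, applied with $tv$ in place of $v$, yields on $K_{p,\rho}$
\begin{equation}\label{eqn_superposition}
    f^{(1)}(u,v)=\mathcal D_\lambda\big[A\mapsto g_A(u+Av)\big],\qquad|\mathcal D_\lambda\psi|\lesssim e^{(\pi-\gamma)\lambda}\|\psi\|_{\mC^L(\mathcal A)}.
\end{equation}

It remains to discretize in $A$. Since $\delta<\delta_1$, we have $|u+Av|\gtrsim1$ for $(u,v)\in K_{p,\rho}$ and $A$ in a fixed neighborhood of $\mathcal A$. Each derivative of $\psi(A)=g_A(u+Av)$ is thus uniformly bounded there. Replace $\psi$ by a local spline quasi-interpolant of order $N>L+1$, built from its values on a grid of mesh $h$. The error in $\mC^L(\mathcal A)$ is $\mathcal O(h^{N-L})$. So there are $\mathcal O(h^{-pq})$ grid points $A$, and numbers $c_A$ independent of $(u,v)$, such that
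\[
\Big|f^{(1)}(u,v)-\sum_Ac_Ag_A(u+Av)\Big|\lesssim e^{(\pi-\gamma)\lambda}h^{N-L},\qquad\sum_A|c_A|\lesssim e^{(\pi-\gamma)\lambda}h^{-L-pq}.
\]
Approximate each $g_A$ by Theorem~\ref{thm_lmx} on $\SS^{p-1}$, with a number of neurons $\simeq nh^{pq}$. By \eqref{eqn_pullback}, the total error for $f^{(1)}$ is
\[
\lesssim e^{(\pi-\gamma)\lambda}\big(h^{N-L}+h^{-L-pq}(nh^{pq})^{-\alpha_{p-1}}\big),
\]
and $\|a\|_1\lesssim e^{(\pi-\gamma)\lambda}h^{-L-pq}$. Taking $h=n^{-\epsilon'}$ with $\epsilon'$ small, and then $N$ large, proves \eqref{eqn_direct}.
\end{proof}

\subsection{Localized bounds for the coefficients}

In this subsection, we bound local averages $\sum_ia_ih(\theta_i)$ of the coefficients by the error on $K$. As in \cite{maoxu}, the reason is that coefficients create high frequencies, which a smooth target does not have. Here, however, the parameters may cluster and the network may be very large outside $K$. We first show that it is at most polynomially large there. Any exponent would suffice for our purpose.

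\begin{lemma}\label{lem_growth}
Let $K\subset\SS^d$ be a compact set whose interior contains a great circle. Every admissible network satisfies $\|f_n\|_{\mL(\SS^d)}\lesssim n^{C_0}\|f_n\|_{\mL(K)}$, where $C_0=1+(d+2)(k+\frac12)$.
\end{lemma}

\begin{proof}
After merging terms or adding zero terms, we may assume that $n\geq2$ and that no two parameters are parallel. The hyperplanes $\theta_i^\perp$ cut $\SS^d$ into $\mathcal O(n^d)$ cells, and any two of them cut it into four lunes.

Let $G_1,G_2$ be independent standard Gaussian vectors, and let $c(t)$ be the normalization of $G_1\cos t+G_2\sin t$. With a fixed positive probability, the circle $c$ lies in $K$. For $X\subset\SS^d$, let $m(X)$ be the proportion of $t\in[0,2\pi]$ with $c(t)\in X$; its expectation is the measure $|X|$. The projection of $(G_1,G_2)$ onto the plane spanned by two parameters is a standard Gaussian $2\times2$ matrix. Its condition number exceeds $x$ with probability $\mathcal O(1/x)$ \cite{edelman}, and a matrix enlarges angles by at most its condition number. Markov's inequality and a union bound therefore give a circle in $K$, crossing the hyperplanes one at a time and starting on none of them, such that
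\begin{equation}\label{eqn_good_circle}
    m(C\cap K)\lesssim n^d|C\cap K|\quad\text{for all cells }C,\qquad|W|\lesssim n^2m(W)\quad\text{for all lunes }W.
\end{equation}

Choose the signs of the parameters so that $\theta_i\cdot c(0)<0$, and order them by their crossing times $0<t_1<\dots<t_n<\pi$. Put $\theta_{n+1}=-\theta_1$ and $t_{n+1}=t_1+\pi$. The arc $c((t_i,t_{i+1}))$ lies in a cell $C_i$, on which $f_n$ equals a homogeneous polynomial $P_i$ of degree $k$. With $P_0=-P_n$ we have $P_i-P_{i-1}=a_i(\theta_i\cdot\circ)^k$, so summation by parts gives
\[
f_n(\eta)=\frac12\sum_{i=1}^nP_i(\eta)\big(\sgn(\theta_i\cdot\eta)-\sgn(\theta_{i+1}\cdot\eta)\big).
\]
The $i$th term vanishes almost everywhere outside $\pm W_i$, where $W_i=\{\eta:\theta_i\cdot\eta>0>\theta_{i+1}\cdot\eta\}\supset C_i$. The circle meets $W_i$ exactly in the above arc, so \eqref{eqn_good_circle} gives $|W_i|\lesssim n^{d+2}|C_i\cap K|$.

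For a convex body $V$, a measurable $X\subset V$, and a polynomial $P$ of degree $k$, the Brudnyi--Ganzburg inequality \cite{bg} states that $\sup_V|P|\leq C(|V|/|X|)^k\sup_X|P|$, with $C$ depending only on $k$ and the dimension. Applying it to the part of $X$ where $P^2$ is at most twice its mean gives $\|P\|_{\mL(V)}\lesssim(|V|/|X|)^{k+1/2}\|P\|_{\mL(X)}$. Take for $V$ and $X$ the sectors of the unit ball over $W_i$ and $C_i\cap K$, and sum over $i$.
\end{proof}

The next lemma takes the place of the diagonal dominance argument in \cite{maoxu}. It needs no separation, and it uses only frequencies near a subspace.

\begin{lemma}\label{lem_exp}
Let $V\subset\RR^d$ be a subspace of dimension $j\geq1$, let $r>0$, and let $\Gamma=\{\xi\in\RR^d:\dist(\xi,V)\leq r|\xi|\}$. For every $R>0$ and every sum $S(\xi)=\sum_{i=1}^nc_ie^{-\ii\xi\cdot y_i}$ with $c_i\in\mathbb C$ and $y_i\in\RR^d$,
\begin{equation}
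    |S(0)|^2\lesssim n^{2\alpha_j}R^{2k+1}\int_{\Gamma\cap\{|\xi|\geq R\}}|S(\xi)|^2|\xi|^{-2s}\,d\xi.
\end{equation}
The constant depends only on $d$, $k$ and $r$.
\end{lemma}

\begin{proof}
For $B\in\RR^{d\times j}$, take $\chi$ as in \eqref{eqn_bump} on $\RR^j/2\pi\ZZ^j$, vanishing at the points $-B^\top y_i$. Then
\[
0=\sum_{i=1}^nc_i\chi(-B^\top y_i)=S(0)+\sum_{\ell\in\ZZ^j\setminus\{0\}}\widehat\chi(\ell)S(B\ell).
\]
By the Cauchy--Schwarz inequality and \eqref{eqn_bump},
\begin{equation}\label{eqn_lattice}
    |S(0)|^2\lesssim n^{2\alpha_j}\sum_{\ell\neq0}|\ell|^{-j-2k-1}|S(B\ell)|^2.
\end{equation}
Let $B=R(2B_0+B_1)$, where $B_0$ is an isometry of $\RR^j$ onto $V$ and $B_1$ is uniformly distributed in a small Frobenius ball around $0$. Then $B\ell\in\Gamma$ and $R|\ell|\leq|B\ell|\leq3R|\ell|$, and the random vector $B\ell$ has density $\lesssim(R|\ell|)^{-d}$. Averaging \eqref{eqn_lattice} proves the lemma, because
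\[
\sum_{|\xi|/(3R)\leq|\ell|\leq|\xi|/R}|\ell|^{-j-2k-1}(R|\ell|)^{-d}\lesssim R^{2k+1}|\xi|^{-d-2k-1},\qquad|\xi|\geq R.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_local}
Let $K=-K$ be as in Lemma~\ref{lem_growth}, and let $f$ be smooth and admissible. Let $X=-X\subset\SS^d$ be compact, and let $j\geq1$. Suppose that for each $\theta\in X$ there is a $j$-dimensional subspace $V\subset\theta^\perp$ such that $V\cap\SS^d$ lies in the interior of $K$. Fix $\epsilon>0$. Then every admissible network $f_n$ and every smooth admissible $h$ supported in $X$ satisfy
\begin{equation}\label{eqn_local}
    \Big|\sum_{i=1}^na_ih(\theta_i)\Big|\lesssim n^{\alpha_j+\epsilon}\big(\|f-f_n\|_{\mL(K)}+n^{-k-2}\big)\|h\|_{\mC^M(\SS^d)}.
\end{equation}
\end{lemma}

\begin{proof}
By an even partition of unity, it suffices to treat $h$ supported in a small fixed neighborhood of $\pm\theta_0$, where $\theta_0\in X$. Choose coordinates $\RR\times\RR^d$ with $\theta_0=(1,0)$, so that $V\subset\RR^d$. Fix $0<r<\frac14$ such that
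\begin{equation}\label{eqn_choice_r}
    (t,\zeta)\in\SS^d,\quad|t|\leq2r,\quad\dist(\zeta,V)\leq2r|\zeta|\qquad\Longrightarrow\qquad(t,\zeta)\in K.
\end{equation}
Let $y(t,\zeta)=\zeta/t$. We may assume that $h$ is supported in $\{|y|\leq r\}$ and that $\|h\|_{\mC^M}=1$. Set $h_\xi(\theta)=h(\theta)e^{-\ii\xi\cdot y(\theta)}$, which is admissible, and $E=\|f-f_n\|_{\mL(K)}$. By \eqref{eqn_duality}, the exponential sum $S(\xi)=\sum_ia_ih_\xi(\theta_i)$ splits as
\[
S(\xi)=\langle T^{-1}f,h_\xi\rangle+\big\langle(f_n-f)1_K,T^{-1}h_\xi\big\rangle+\big\langle(f_n-f)1_{\SS^d\setminus K},T^{-1}h_\xi\big\rangle=:S_1+S_2+S_3.
\]
Let $N\in\NN$, and take $M$ large in terms of $N$. The term $S_1$ is the Fourier transform of a smooth compactly supported function of $y$, so $|S_1(\xi)|\lesssim|\xi|^{-N}$.

The term $S_2$ is the Fourier transform of the compactly supported distribution
\[
\psi\mapsto\big\langle(f_n-f)1_K,T^{-1}\big(h\,(\psi\circ y)\big)\big\rangle.
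\]
By \eqref{eqn_inversion}, its $\mH^{-s}(\RR^d)$ norm is $\lesssim E$. Hence $\int_{|\xi|\geq1}|S_2|^2|\xi|^{-2s}\,d\xi\lesssim E^2$.

To estimate $S_3$, let $\eta=(t,\zeta)\in\SS^d\setminus K$, and let $\xi$ lie in the cone $\Gamma$ of Lemma~\ref{lem_exp}, with $|\xi|\geq1$. The integrand in \eqref{eqn_inversion} is even and homogeneous of degree $-d-1$ in $\theta$, so
\[
T^{-1}h_\xi(\eta)=c\int_{\RR^d}\kappa(t+\zeta\cdot y)h(1,y)e^{-\ii\xi\cdot y}\,dy.
\]
If $|t|>2r$, then $|t+\zeta\cdot y|\geq r$ on the support of $h(1,\circ)$. The kernel is then smooth, and we integrate by parts in the direction of $\xi$. If $|t|\leq2r$, then $|\zeta|\geq\frac12$, and $\dist(\zeta,V)>2r|\zeta|$ by \eqref{eqn_choice_r}. The component of $\xi$ orthogonal to $\zeta$ thus has length $\gtrsim|\xi|$. We integrate by parts in the direction of this component, along which the kernel is constant. Each step gains a factor $|\xi|^{-1}$, while the finite order of $\kappa$ costs a fixed power of $|\xi|$. In both cases $|T^{-1}h_\xi(\eta)|\lesssim|\xi|^{-N}$, uniformly in $\eta$. By Lemma~\ref{lem_growth},
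\[
|S_3(\xi)|\lesssim|\xi|^{-N}n^{C_0}(1+E).
\]

Lemma~\ref{lem_exp} now gives, for $R\geq1$,
\[
|S(0)|\lesssim n^{\alpha_j}R^{k+\frac12}\big(E+R^{-N}n^{C_0}(1+E)\big).
\]
Take $R^{k+1/2}=n^\epsilon$, with $N$ fixed so large that $R^{-N}n^{C_0}\leq n^{-k-2}$.
\end{proof}

\subsection{Oscillating test functionals on a zone}

Let $d\geq2$, and let $Y$ be a real spherical harmonic on $\SS^{d-1}$. For a function $f$ on $\SS^d$, extended homogeneously, and for $0<\delta_0<\delta=\cot\rho$, define
\begin{equation}\label{eqn_def_J}
    f_Y(\tau):=\fint_{\SS^{d-1}}f(\omega,\tau)Y(\omega)\,d\omega,\qquad J_\lambda(f):=\int_\RR e^{\ii\lambda z-z^2}f_Y\big(\delta_0\tanh(z/2)\big)\,dz.
\end{equation}
The functional $J_\lambda$ is exponentially small on every neuron whose singular hypersphere leaves the zone. This leads to the following estimate.

\begin{lemma}\label{lem_test}
Let $f$ be smooth and admissible, and let $0<\epsilon<1$. For an admissible network $f_n$, put $\mathcal E=\|f-f_n\|_{\mL(Z_\rho)}+n^{-k-2}$. Then, for all $\lambda\in\RR$,
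\begin{equation}\label{eqn_test}
    |J_\lambda(f)|\lesssim e^{\epsilon|\lambda|}n^\epsilon\Big(n^{\alpha_d}\mathcal E+e^{-\pi|\lambda|}\min\big\{n^{\alpha_{d-1}}\mathcal E,\|a\|_1\big\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The derivatives of $z=\log\frac{\delta_0+\tau}{\delta_0-\tau}$ with respect to $\tau$ grow at most exponentially in $|z|$, and are absorbed by the factor $e^{-z^2}$. Hence $J_\lambda=\langle\circ,\psi_\lambda\rangle$ for a smooth $\psi_\lambda$ supported in $Z_\rho$, with $\|\psi_\lambda\|_{\mC^m}\lesssim(1+|\lambda|)^m$ for each $m\geq0$. Let $h_\lambda=T\psi_\lambda$, so that $h_\lambda(\theta)=J_\lambda(\ts(\theta\cdot\circ))$ is admissible. Since $T$ commutes with rotations, it is bounded on $\mC^M$. Therefore
\begin{equation}\label{eqn_J_split}
    |J_\lambda(f)|\lesssim\mathcal E+\Big|\sum_{i=1}^na_ih_\lambda(\theta_i)\Big|,\qquad\|h_\lambda\|_{\mC^M(\SS^d)}\lesssim e^{\epsilon|\lambda|}.
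\end{equation}
Fix $\delta_0<\delta_2<\delta_3<\delta$, and write $\theta=(\theta',\theta'')\in\RR^d\times\RR$. The interiors of the sets
\[
X_1=\{\theta\in\SS^d:|\theta'|\leq\delta_3|\theta''|\},\qquad X_2=\{\theta\in\SS^d:|\theta'|\geq\delta_2|\theta''|\}
\]
cover the sphere. We claim that
\begin{equation}\label{eqn_small}
    \|h_\lambda\|_{\mC^M(X_2)}\lesssim e^{-(\pi-\epsilon)|\lambda|}.
\end{equation}

By homogeneity, it suffices to consider $\theta=(\omega,x)$ with $|\omega|=1$ and $|x|\leq1/\delta_2$. The Funk--Hecke formula on $\SS^{d-1}$ gives
\[
h_\lambda(\omega,x)=Y(\omega)\int_\RR e^{\ii\lambda z-z^2}H\big(x\delta_0\tanh(z/2)\big)\,dz,\qquad H(t)=\int_{-1}^1\ts(w+t)Q(w)(1-w^2)^{\frac{d-3}{2}}\,dw,
\]
where $Q$ is a polynomial. On $(-1,1)$ we have $H^{(k+1)}(t)=k!\,Q(-t)(1-t^2)^{(d-3)/2}$. So $H$ extends holomorphically from this interval to the simply connected set $\Lambda(1,\pi)$. Since $|x|\delta_0\leq\delta_0/\delta_2<1$, the points $x\delta_0\tanh(z/2)$ with $|\im z|\leq\pi-\epsilon$ stay in a compact subset of $\Lambda(1,\pi)$. Moving the contour to $\im z=(\pi-\epsilon)\sgn\lambda$ and differentiating under the integral proves \eqref{eqn_small}.

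Write $h_\lambda=h^{(1)}+h^{(2)}$ using a fixed even partition of unity subordinate to $X_1,X_2$. For $\theta\in X_1$, the whole hypersphere $\theta^\perp\cap\SS^d$ lies in the interior of $Z_\rho$. So Lemma~\ref{lem_local} applies to $h^{(1)}$ with $j=d$. For $\theta\in X_2$, the subspace $\theta^\perp\cap\{v=0\}$ has dimension $d-1$. So the lemma applies to $h^{(2)}$ with $j=d-1$. We also have $|\sum_ia_ih^{(2)}(\theta_i)|\leq\|a\|_1\sup|h^{(2)}|$. Together with \eqref{eqn_J_split} and \eqref{eqn_small}, these three bounds give \eqref{eqn_test}.
\end{proof}

\section{Saturation phenomenon for \texorpdfstring{ReLU$^k$}{ReLU-k} networks on spherical tubes}\label{sec_main}

We can now determine the approximation orders. For $0<b\leq\infty$, let $E_n^b(f,K)$ be the best error among networks in $\Sigma_n^k$ with $\|a\|_1\leq n^b$, where $E_n^\infty=E_n$. For $p\geq2$, write $\Delta_p:=\alpha_{p-1}-\alpha_p$.

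Lower bounds pass from subspheres to $\SS^d$ as follows. Let $K\subset\SS^d$ and $K'\subset\SS^j\subset\SS^d$ be compact, and let $U\subset SO(d+1)$ be a nonempty open set with $OK'\subset K$ for all $O\in U$. Restricting a network to a great subsphere increases neither its width nor $\|a\|_1$. By Fubini's theorem and the invariance of Haar measure,
\[
E_n^b(f,K)^2\geq\int_UE_n^b(f\circ O,K')^2\,dO,
\]
where the errors on the right are taken on $\SS^j$. Fatou's lemma then gives, for every $\alpha$,
\begin{equation}\label{eqn_slicing}
    \liminf_{n\to\infty}n^\alpha E_n^b(f\circ O,K')>0\ \text{ for all }O\in U\quad\Longrightarrow\quad\liminf_{n\to\infty}n^\alpha E_n^b(f,K)>0.
\end{equation}

\begin{theorem}\label{thm_main}
Let $d,k\in\NN$, $1\leq p\leq d$, and $0<\rho<\frac\pi2$. Let $f\neq0$ be an admissible function on $\SS^d$.
\begin{enumerate}
    \item If $p$ is odd and $f$ is real analytic, then $E_n(f,K_{p,\rho})\simeq n^{-\alpha_p}$.
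    \item If $p$ is even and $f$ is a spherical polynomial, then, for every $0<b\leq\infty$,
    \begin{equation}\label{eqn_main}
        \lim_{n\to\infty}\frac{-\log E_n^b(f,K_{p,\rho})}{\log n}=\alpha_p+2\rho\min\Big\{\frac{\Delta_p}{\pi},\frac{b}{\pi-2\rho}\Big\}.
    \end{equation}
    In particular, \eqref{eqn_intro_main} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Denote the minimum in \eqref{eqn_main} by $t_*(\rho)$. It is continuous in $\rho$.

We begin with the upper bounds. For odd $p$, use Lemma~\ref{lem_jackson}. For even $p$, the homogeneous extension of $f$ is a finite sum of terms $P(\eta)|\eta|^{k-m}$, where $P$ is a homogeneous harmonic polynomial of degree $m$ and $\nu=k+m$ is odd. Hobson's identity reads
\[
P(\partial)|\eta|^\nu=\nu(\nu-2)\cdots(\nu-2m+2)\,P(\eta)|\eta|^{k-m},
\]
and the constant is a product of odd numbers. Thus each term has the form \eqref{eqn_form}, with $F$ a multiple of $(1+\tau^2)^{\nu/2}$. Let $0<\rho_1<\rho$ and $\delta_1=\cot\rho_1$. The points $\pm\ii$ lie on the boundary of $\Lambda(\delta_1,2\rho_1)$, so Lemma~\ref{lem_direct} applies with $\gamma=2\rho_1$. Divide the neurons equally among the terms, and take $\lambda=t\log n$ with $0<t<t_*(\rho_1)$. Since $\pi t<\Delta_p$, we obtain
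\[
\|f-f_n\|_{\mL(K_{p,\rho})}\lesssim n^{-\alpha_p-2\rho_1t+(1+t)\epsilon},\qquad\|a\|_1\lesssim n^{(\pi-2\rho_1)t+\epsilon}.
\]
The last exponent is less than $b$ for small $\epsilon$. Letting $\epsilon\to0$, $t\uparrow t_*(\rho_1)$ and $\rho_1\uparrow\rho$ gives the required upper bound on the error.

Next we prove the lower bounds for $p=d$. If $d$ is odd, then $T^{-1}f$ is real analytic and nonzero. It therefore does not vanish at some $\theta_0$ so close to the pole that $\theta_0^\perp\cap\SS^d$ lies in the interior of $Z_\rho$, and Lemma~\ref{lem_bump} applies.

Let $d$ be even. Write $f(\eta)=P(\eta)|\eta|^{k-m}$ with one homogeneous polynomial $P$ of degree $m\equiv k+1\pmod2$. For a suitable spherical harmonic $Y$,
\[
f_Y(\tau)=Q(\tau)(1+\tau^2)^{\frac{k-m}{2}}
\]
with a polynomial $Q\neq0$. Take $\delta_0=\cot\rho_0$ in \eqref{eqn_def_J}, where $\rho<\rho_0<\frac\pi2$. In the strip $0\leq\im z<\pi$, the function $e^{-z^2}f_Y(\delta_0\tanh(z/2))$ has exactly one singularity, at $z_0=2\ii\rho_0$. Near $z_0$ it equals $(z-z_0)^\beta$ times a nonvanishing holomorphic function, where $\beta\in\frac12+\ZZ$. Move the contour to a line $\im z=\gamma_1\in(2\rho_0,\pi)$, keeping a loop around the vertical cut above $z_0$. The horizontal parts contribute $\mathcal O(e^{-\gamma_1\lambda})$. Since $1/\Gamma(-\beta)\neq0$, Watson's lemma for loop integrals \cite[Chapter~4]{olver} gives
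\begin{equation}\label{eqn_watson}
    |J_\lambda(f)|\simeq\lambda^{-\beta-1}e^{-2\rho_0\lambda},\qquad\lambda\to+\infty.
\end{equation}
Take $\lambda=t\log n$ with $t>0$ in Lemma~\ref{lem_test}. For every $\epsilon>0$, all large $n$, and every admissible network with $\|a\|_1\leq n^b$, we obtain
\[
n^{-2\rho_0t-\epsilon}\lesssim n^{\alpha_d}\mathcal E+n^{-\pi t}\min\big\{n^{\alpha_{d-1}}\mathcal E,n^b\big\}.
\]
If $t=\Delta_d/\pi$, the second term on the right is at most the first. If $t>b/(\pi-2\rho_0)$ and $\epsilon$ is small, it is negligible compared with the left side. In either case $\mathcal E\gtrsim n^{-\alpha_d-2\rho_0t-\epsilon}$. We may thus take $t$ arbitrarily close to $t_*(\rho_0)$. Since $\alpha_d+2\rho_0t_*(\rho_0)<\alpha_{d-1}\leq k+1$, the term $n^{-k-2}$ in $\mathcal E$ can then be discarded. Letting $\rho_0\downarrow\rho$ proves \eqref{eqn_main} for $p=d$.

Finally, let $p<d$ and $\rho<\rho'<\frac\pi2$. The zone $K'=Z_{\rho'}$ of the coordinate subsphere $\SS^p$ lies in the interior of $K_{p,\rho}$. Let $U$ be the set of rotations $O$ such that $OK'$ lies in this interior and $f\circ O$ does not vanish identically on $\SS^p$. It is open, and it is nonempty because $f$ vanishes on no open set. For $O\in U$, the case already proved applies to $f\circ O$ on $K'$. Now \eqref{eqn_slicing} gives the lower bound on $K_{p,\rho}$, after letting $\rho'\downarrow\rho$ when $p$ is even.
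\end{proof}

For even $p$, the order that all smooth targets attain differs from the order that no nonzero smooth target exceeds, and every order between them occurs.

\begin{theorem}\label{thm_smooth}
Let $p$ be even and $K=K_{p,\rho}$.
\begin{enumerate}
    \item Every smooth admissible $f$ satisfies $E_n(f,K)=o(n^{-\alpha_p})$.
    \item For every $\alpha\in(\alpha_p,\alpha_{p-1})$, some real analytic admissible $f$ satisfies $E_n(f,K)=n^{-\alpha+o(1)}$.
    \item If a smooth admissible $f$ does not vanish identically on $K$, then $E_n(f,K)\gtrsim n^{-\alpha_{p-1}}$. This rate is attained by some such $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
For an admissible spherical polynomial $P$, Lemma~\ref{lem_jackson} and Theorem~\ref{thm_main} give
\[
\limsup_{n\to\infty}n^{\alpha_p}E_n(f,K)\lesssim\|f-P\|_{\mC^M(\SS^d)}.
\]
The right side can be made arbitrarily small, which proves the first statement.

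For the second, take such a polynomial $P\neq0$, extend it homogeneously of degree $k$, and set $f(u,v)=P(u,cv)$ with $c>0$. A linear change of variables gives $E_n(f,K)\simeq E_n(P,K_{p,\rho_c})$, where $\cot\rho_c=c\cot\rho$. As $c$ varies, $\rho_c$ takes every value in $(0,\frac\pi2)$.

For the third, choose an interior point $(u_0,v_0)$ of $K$ at which $f\neq0$. It lies on the graph of the linear map $u\mapsto(u\cdot u_0)v_0/|u_0|^2$, whose norm is less than $\delta$. This graph cuts out a great subsphere of dimension $p-1$ in the interior of $K$. Apply Lemma~\ref{lem_bump} on the nearby subspheres, and use \eqref{eqn_slicing} with $K'=\SS^{p-1}$. By Theorem~\ref{thm_lmx} and \eqref{eqn_pullback}, the rate is attained whenever $f(u,v)=g(u)$ on $K$ for a smooth admissible $g\neq0$ on $\SS^{p-1}$.
\end{proof}

On a zone, the position of a target within this range reflects its complex singularities.

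\begin{theorem}\label{thm_inverse}
Let $d\geq2$ and $\delta=\cot\rho$, and let $f$ be smooth and admissible on $\SS^d$.
\begin{enumerate}
    \item Suppose that $E_n(f,Z_\rho)=\mathcal O(n^{-\alpha_d-\frac\gamma\pi\Delta_d})$ for some $0<\gamma\leq\pi$. Then, for every spherical harmonic $Y$ on $\SS^{d-1}$, the function $f_Y$ extends holomorphically from $(-\delta,\delta)$ to $\Lambda(\delta,\gamma)$.
    \item Suppose that $d$ is even and that $f(u,v)=|u|^kF(v/|u|)$ on $Z_\rho$, where $F\not\equiv0$ is real analytic near $[-\delta,\delta]$. Let $\gamma(f)$ be the largest $\gamma\in(0,\pi]$ for which $F$ extends holomorphically to $\Lambda(\delta,\gamma)$. Then
    \begin{equation}\label{eqn_bernstein}
        \sup\big\{\alpha:~E_n(f,Z_\rho)=\mathcal O(n^{-\alpha})\big\}=\alpha_d+\frac{\gamma(f)}{\pi}\Delta_d.
    \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<\delta_0<\delta$. Given $\lambda$, apply Lemma~\ref{lem_test} to a nearly best network of width $n=\lceil e^{\pi|\lambda|/\Delta_d}\rceil$. This gives $|J_\lambda(f)|\lesssim e^{-(\gamma-\epsilon)|\lambda|}$ for every $\epsilon>0$. By Fourier inversion, $e^{-z^2}f_Y(\delta_0\tanh(z/2))$ extends holomorphically to $|\im z|<\gamma$. Thus $f_Y$ extends to $\Lambda(\delta_0,\gamma)$. These lenses increase to $\Lambda(\delta,\gamma)$ as $\delta_0\uparrow\delta$, which proves the first statement.

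The supremum in \eqref{eqn_bernstein} is at most $\alpha_{d-1}$, by Theorem~\ref{thm_smooth}. The first statement with $Y=1$ then shows that it is at most the right side. Conversely, let $0<\gamma<\gamma(f)$. The closure of $\Lambda(\delta,\gamma)$ lies in $\Lambda(\delta,\gamma(f))\cup\{\pm\delta\}$, and $F$ is analytic at $\pm\delta$. So $F$ is bounded and holomorphic on $\Lambda(\delta_1,\gamma)$ for some $\delta_1>\delta$. If $k$ is odd, then $F$ is even, and $f$ has the form \eqref{eqn_form} on $Z_\rho$ with $P=1$. If $k$ is even, then $F$ has an even primitive $\Phi$, and $f=\partial_v[|u|^{k+1}\Phi(|v|/|u|)]$ again has this form. Lemma~\ref{lem_direct} with $\lambda=\frac{\Delta_d}{\pi}\log n$ gives $E_n(f,Z_\rho)\lesssim n^{-\alpha_d-\frac\gamma\pi\Delta_d+\epsilon}$ for every $\epsilon>0$. Let $\gamma\uparrow\gamma(f)$.
\end{proof}

\begin{remark}
By inclusion, Theorem~\ref{thm_main} also applies to a general compact set $K=-K$. If $d$ is even and $K\neq\SS^d$, then $K$ lies in a rotated zone, so every admissible polynomial is approximated on $K$ at an order strictly greater than $\alpha_d$. If $d$ is odd, any neighborhood of one great hypersphere retains the order $\alpha_d$ for all nonzero analytic admissible targets.
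\end{remark}

\begin{remark}
The improved orders do not require training the inner parameters. Once $\rho$, the degree of $f$, and the permitted loss in the exponent are fixed, the parameters in our construction depend only on $n$. They thus define linearized spaces in the sense of \cite{lmx,maoxu}, with a fixed proportion of the parameters on a small number of great subspheres. Large coefficients, on the other hand, cannot be avoided. By \eqref{eqn_main}, the full order is reached exactly when $b\geq(1-\frac{2\rho}{\pi})\Delta_p$. Letting $b\downarrow0$ shows that networks with bounded $\|a\|_1$ gain no power of $n$.
\end{remark}

\section{Conclusion}

We have determined the order of best shallow ReLU$^k$ approximation of admissible spherical polynomials on every tube around a great subsphere, for arbitrary inner parameters and for every polynomial bound on the coefficients. Around a subsphere of even dimension, the order does not depend on the thickness of the tube. Around a subsphere of odd dimension, it moves continuously between two consecutive saturation orders. On zones, the rates beyond $n^{-\alpha_d}$ measure analytic continuation, whereas the rates below it are associated with Besov smoothness \cite{lmsx}.

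Two questions remain. In the even case, our argument identifies the exponent but not the factor $n^{o(1)}$. It also uses the rotational symmetry of the tube, and we do not know which quantity replaces $\frac{2\rho}{\pi}$ for a hole of general shape.

\end{document}
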